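\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Reg}{Reg}

\title{Distributed Learning with Polylogarithmic Regret\\ for Multi-agent Networked Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Linear Quadratic Regulator (LQR) control of an unknown multi-agent system whose communication graph may differ from its coupling graph. We give a distributed algorithm whose gain estimates converge almost surely to the centralized optimal gains, under process noise and without an excitation assumption. We then show that communication delays can supply all the excitation that learning needs. On such \emph{self-exciting} plants the algorithm stops probing after a finite time, and its gain error is $O(t^{-1/2}\log t)$. On almost every self-exciting plant its regret is polylogarithmic in the horizon against every light-tailed policy, linear or nonlinear, that obeys the same communication constraints. Earlier regret bounds for this problem are of order $\sqrt T$ and use linear benchmarks. The algorithm is model-based, and we make no claim of computational efficiency.
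\end{abstract}

\section{Introduction}
In a networked multi-agent system, subsystems influence each other through physical links and exchange measurements through communication links. When the dynamics are unknown, the agents have to learn a controller while none of them sees the current global state.

Wang, Lin, Jafarkhani and Zhang \cite{source} approach this problem by Q-learning with state tracking. Their Theorem~1 concerns a noise-free plant with a stabilizing initial controller, and it assumes that the injected noise is persistently exciting. It states that, for each $\varepsilon>0$, some evaluation length and some number of iterations bring every local gain within $\varepsilon$ of the centralized optimal gain $K_i^*$. It gives no rate and does not bound the cost paid while learning. The best bound on that cost known to us is the $\tilde O(\sqrt T)$ regret of Ye, Chi, Liao and Gupta \cite{ye}. When information travels more slowly than the dynamics, their benchmark is a suboptimal linear controller.

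There are two obstacles to doing better. First, in centralized LQR the optimal input is a function of the state, so it does not identify the model, and this forces $\sqrt T$ regret \cite{sf}. Second, logarithmic regret bounds rely on a loss that is quadratic in the model error. With general delays the optimal policy is unknown, and no uniqueness, smoothness or mixing property is available from which to derive such a loss.

Our contributions are the following.
\begin{itemize}
\item \emph{Convergence with a rate.} For every connected network and every plant stabilized by the initial controller, the gains converge to $K_i^*$ almost surely at rate $t^{-1/4}\log t$. On self-exciting plants the rate is $t^{-1/2}\log t$, and probing stops (Theorem~\ref{thm}(a),(b)).
\item \emph{Polylogarithmic regret.} On almost every self-exciting plant the regret against nonlinear policies is polylogarithmic (Theorem~\ref{thm}(c)). The key step shows that certainty equivalence has a nearly quadratic loss on average over plants, with no regularity of optimal policies (Lemma~\ref{lem:sens}).
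\item \emph{Excitation from delay.} Suppose that each agent has no more inputs than states and receives the state of some possible physical neighbor late. Then self-excitation is generic for partially nested networks. For arbitrary delays it is generic among sufficiently underactuated plants and among weakly coupled plants (Proposition~\ref{prop}).
\end{itemize}

\section{Related Work}
{\bf Distributed LQR Control.} Linear policies are optimal under partially nested information \cite{hochu,ll}, but not in general \cite{wits}. Delayed sharing is usually treated by conditioning on the information common to all agents \cite{nmt}, as we do. For optimal linear policies, the conditional mean of the input is known to be the LQR gain applied to the conditional mean of the state \cite{xu,nguyen}. Appendix~\ref{app:prop} uses a version of this fact for nearly optimal nonlinear policies, together with a reduction to finitely many impulse-response terms as in \cite{ld}.

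{\bf Multi-Agent Reinforcement Learning.} The closest works are \cite{source} and \cite{ye}. The model of \cite{ye} also allows input coupling and networks that are not strongly connected, which we do not treat. Offline sample complexity under partial nestedness is studied in \cite{yzg}, and distributed computation of the LQR gain from stored data in \cite{malladi}. The deep Q-network method of \cite{barz} relays states with the same delays as we do, and evaluates regret numerically. We do not use the proof in \cite{source}. As written, its improvement step returns gains whose rows lie in the row space of $[A_{i1}\cdots A_{iL}]$, and $K_i^*$ need not have this form: in the example of \cite{source}, the first rows of $A$ and $K^*$ are not proportional. We therefore estimate the model instead of local Q-factors.

{\bf Logarithmic Regret.} For a single controller, polylogarithmic regret is known for special LQR instances \cite{cassel,vignola} and when the benchmark policies are persistently exciting \cite{lale,wlzm}. Our notion of self-exciting plant adapts the condition of \cite{wlzm}, which treats an episodic problem with a smooth parametric policy class and a smooth optimizer. Change of measure was used to handle arbitrary policy classes, with $\sqrt T$ regret, in \cite{kakade}. Our averaging of second differences is modeled on the theory of semiconcave functions \cite{cs}, and our dyadic recursion was suggested by the one in \cite{pu}.

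\section{Problem Formulation}
\subsection{Notation}
We write $[L]=\{1,\dots,L\}$, and $\col$ stacks its arguments vertically. Norms are Euclidean (Frobenius for matrices), and $\|e\|_\Lambda^2=e^\top\Lambda e$. Further, $a^\pm=\max(\pm a,0)$ and $\osc g=\sup g-\inf g$. ``Almost every plant'' refers to Lebesgue measure.

\subsection{Multi-Agent LTI System Model}
Agent $i\in[L]$ has state $x_i\in\mathbb R^n$, input $u_i\in\mathbb R^m$ and dynamics
\[
x_i(t+1)=\sum_{j\in\N_i^d}A_{ij}x_j(t)+B_iu_i(t)+w_i(t)=\theta_iz_i(t)+w_i(t),
\qquad z_i=\col\big((x_j)_{j\in\N_i^d},u_i\big).
\]
The known set $\N_i^d\ni i$ contains the possible physical neighbors of $i$. If the coupling graph is unknown, then $\N_i^d=[L]$. Globally, $X(t+1)=AX(t)+BU(t)+w(t)$ with $B=\diag(B_i)$. The unknown plant $\theta=(A,B)$ lies in the Euclidean space $\Theta$ of pairs with this pattern. The $w(t)$ are independent $N(0,\sigma^2I)$ with known $\sigma>0$; Section~\ref{sec:ex} treats $\sigma=0$. The state $X(0)$ is deterministic, and $X(t)=0$ for $t<0$.

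The stage cost is $c_t=X(t)^\top PX(t)+U(t)^\top RU(t)$, with known $P=\diag(P_i)\succ0$ and $R=\diag(R_i)\succ0$. For an interval $I$ let $c_I=\sum_{t\in I}c_t$. For stabilizable $\theta$, let $S$ be the stabilizing solution of the Riccati equation, and put
\[
\Lambda=R+B^\top SB,\qquad K^*=-\Lambda^{-1}B^\top SA,\qquad A_K=A+BK^*.
\]
These matrices are real-analytic in $\theta$, by the implicit function theorem. The $i$-th block row of $K^*$ is $K_i^*$.

\subsection{Distributed LQR Control with Local Communication}
\begin{assumption}[Communication Connectivity]\label{as:con}
There are known integers $d_{ij}\ge0$, with $d_{ii}=0$, such that at time $t$ agent $i$ knows $\mathcal I_i(t)=\{x_j(s):j\in[L],\ s\le t-d_{ij}\}$. We put $D=\max d_{ij}$.
\end{assumption}
On a connected communication graph, relaying states once per step gives $d_{ij}=\operatorname{dist}(i,j)-1$ for $i\ne j$. Two exchanges per step, as in \cite{source}, amount to using the square of the graph.

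A \emph{policy} chooses each $u_i(t)$ as a Borel function of $\mathcal I_i(t)$. It is \emph{light-tailed} if $\sup_t\E e^{\lambda(\|X(t)\|+\|U(t)\|)}<\infty$ for some $\lambda>0$. Every stabilizing LTI policy is light-tailed. Let $J^*$ be the infimum of $\limsup_T\E_\pi c_{[0,T)}/T$ over light-tailed policies $\pi$. These policies may depend on $\theta$. A learning algorithm may not, but its agents may share a random seed. Its regret against $\pi$ is
\[
\Reg_T(\pi)=\E_{\rm alg}\,c_{[0,T)}-\E_\pi\,c_{[0,T)}.
\]

\begin{assumption}[Initial Controller]\label{as:init}
The agents know a stabilizing policy $U(t)=FY(t)$, where $Y(t)=\col(X(t),\dots,X(t-q))$ for some $q\ge0$.
\end{assumption}
Let $\Theta_F$ be the open set of plants that $F$ stabilizes. The initial controller of \cite{source} is a stable linear filter of the available states. If it stabilizes the plant, so does a long enough truncation of its impulse response, which has the above form.

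\begin{definition}[Self-Excitation]\label{def}
A stabilizable plant is \emph{self-exciting} if there is $\gamma>0$ such that, for every light-tailed $\pi$, every $i$ and every unit vector $\zeta$,
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E_\pi\big[c_t+(\zeta^\top z_i(t))^2\big]\ge J^*+\gamma .
\]
\end{definition}
In words, no nearly optimal policy keeps a regressor $z_i$ close to a hyperplane. The algorithm is not told whether this holds.

\section{Distributed Learning with State Relaying}
We write $U(t)=FY(t)+V(t)$ and design $V=\col(V_i)$. We first describe planning for a given model and then the learning algorithm.

\subsection{Planning with a Given Model}
Fix a smooth radial function $\varphi:\mathbb R^{nL}\to[0,1]$ that equals $1$ for $\|w\|\le1/2$ and $0$ for $\|w\|\ge1$. For an integer $b\ge1$, the \emph{$b$-model} is the plant with noise density
\[
p_b(w)\propto\varphi(w/b)^2e^{-\|w\|^2/(2\sigma^2)}.
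\]
A \emph{block policy} of horizon $H$ chooses each $V_i(t)$, $0\le t<H$, as a Borel function of $\{x_j(s):-q\le s\le t-d_{ij}\}$, subject to $\|V_i(t)\|\le b$. For any history $h_s=(X(-q),\dots,X(s))$, we write $\E^b_\theta[\,\cdot\mid h_s]$ for expectation in the $b$-model continued from $h_s$. Let
\[
f_H(\theta)=\inf\E^b_\theta[c_{[0,H)}\mid Y(0)=0],
\]
where the infimum is over block policies. The \emph{planned policy} $\pi(\theta,b,H)$ is a block policy that minimizes, up to an additive error of $1$,
\begin{equation}\label{eq:plan}
\max_{0\le s<H}\ \sup_{h_s:\,\|Y(s)\|\le b^2}\Big(\E^b_\theta[c_{[s,H)}\mid h_s]-f_{H-s}(\theta)\Big).
\end{equation}
Since $p_b$ is smooth and compactly supported, these expectations are locally Lipschitz in $\theta$, uniformly over policies and the histories in \eqref{eq:plan}. Hence $f_H$ is continuous, and we can choose $\pi(\cdot,b,H)$ constant on the cells of a countable Borel partition of $\Theta$. All agents use the same choice.

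\subsection{The Learning Algorithm}
Every state is known to all agents after $D$ steps, and the corresponding inputs can then be recomputed. All agents therefore obtain the same estimates in Algorithm~\ref{alg}, without a coordinator. We set $V=0$ whenever it is not specified. This includes the finitely many early epochs in which the steps might not fit or $H$ might not exist. We write $\hat K_i(t)$ for the latest gain estimate at time $t$.

\begin{algorithm}[h]
\caption{Epoch $k$, covering the times $[N,2N)$, with $N=2^k$ and $b=k^2$}\label{alg}
\begin{enumerate}
\item Wait $D$ steps and form $G_i=\sum_{t<N}z_i(t)z_i(t)^\top$ for all $i$.
\item If $G_i\succeq(N/b)I$ for all $i$, set $\rho=b^2N^{-1/2}$. Otherwise set $\rho=b^2N^{-1/4}$ and \emph{probe}: for $\lceil\sqrt N\rceil$ steps draw $V(t)$ independently and uniformly from the unit ball, wait $D$ more steps, and extend the data and the $G_i$ through the last probing step.
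\item Compute the least squares estimate $\tilde\theta$ by regressing each $x_i(t+1)$ on $z_i(t)$. Set $\hat K_i=K_i^*(\tilde\theta)$, or $\hat K_i=0$ if $\tilde\theta$ is not stabilizable.
\item Set $\hat\theta=\tilde\theta+\rho\xi$, with $\xi$ drawn uniformly from the unit ball of $\Theta$.
\item Let $H$ be the largest power of two with $2\rho\sqrt H\le b^{-4}$. Run $\pi(\hat\theta,b,H)$ in consecutive blocks until time $2N$.
\end{enumerate}
\end{algorithm}

\section{Convergence Analysis}
We work in a closed ball $\Omega\subset\Theta_F$, small enough that a single norm $\|\cdot\|_*$ makes the closed-loop matrix of $Y$ under $F$ a strict contraction for all $\theta\in\Omega$. Let $\Omega_a$ be the concentric ball with $a$ times the radius. Countably many balls $\Omega_{1/4}$ cover $\Theta_F$. Constants $c,C>0$ may change from line to line and never depend on $b$, $H$ or $k$. We always take $b$ large.

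For a suitable $C_0$, the sets
\[
\Y_1=\{\|y\|_*\le C_0b\}\ \subset\ \{\|y\|\le b^2\}\ \subset\ \Y_2=\{\|y\|_*\le C_0b^2\}
\]
are nested as shown, and $\Y_1,\Y_2$ are invariant in the $b$-model for all $\theta\in\Omega$ and all block policies. Stage costs are at most $Cb^2$ on $\Y_1$ and $Cb^4$ on $\Y_2$.

\begin{lemma}[Cost over Any Window]\label{lem:win}
On $\Omega$ the limit $f=\lim_Hf_H/H$ exists and is continuous, and $0\le f\le C$. Let $\theta\in\Omega$, $0\le s\le t\le H$ and $\|Y(s)\|\le b^2$.
\begin{itemize}
\item[(a)] Every block policy satisfies $\E^b_\theta[c_{[s,t)}\mid h_s]\ge(t-s)f(\theta)-b^6$.
\item[(b)] The policy $\pi(\theta,b,H)$ satisfies $\E^b_\theta[c_{[s,t)}\mid h_s]\le(t-s)f(\theta)+b^6$.
\end{itemize}
The same holds, with the corresponding $f$ and planned policy, for the stage cost $c_t+(\zeta^\top z_i(t))^2$, uniformly in $i$ and unit $\zeta$.
\end{lemma}
\noindent\emph{Proof Sketch.} The agents start a good policy without knowing the current state. After $D$ steps they can all check how the start went, and they try again if it went badly. The full proof is in Appendix~\ref{app:win}.

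\medskip
Note that $f$ depends on $b$. The loss from planning for $\theta_0$ when the plant is $\theta_0+\Delta$ is
\[
\mathcal L(\theta_0,\Delta)=\sup_{y\in\Y_1}\E^b_{\theta_0+\Delta}[c_{[0,H)}\mid Y(0)=y]-Hf(\theta_0+\Delta),
\quad\text{under the policy }\pi(\theta_0,b,H).
\]

\begin{lemma}[Loss of Certainty Equivalence]\label{lem:sens}
Let $H=2^{j_*}$ with $j_*<b$. For $\theta_0\in\Omega_{1/2}$ and $\|\Delta\|\le b^{-4}H^{-1/2}$:
\begin{itemize}
\item[(a)] $\mathcal L(\theta_0,\Delta)\le3b^6+CH/b$;
\item[(b)] $\mathcal L\le\Psi$ for a Borel function $\Psi\ge0$ with $\int_{\Omega_{1/2}}\Psi(\theta_0,\Delta)\,d\theta_0\le Cb^6$ for every such $\Delta$.
\end{itemize}
\end{lemma}
\noindent\emph{Proof Sketch.} A dyadic recursion bounds the second derivative of the block cost in terms of the negative second differences of $f$. This in turn bounds the positive second differences by a small multiple of the negative ones. The two nearly cancel after integration in $\theta_0$, so both are small on average. The full proof is in Appendix~\ref{app:sens}.

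\medskip
We now return to the Gaussian plant. Fix $\theta\in\Omega_{1/4}$, on which constants may now depend, and let $N=2^k$, $b=k^2$. Call a quantity \emph{negligible} if it is $O(e^{-cb})$. It stays negligible when multiplied by a power of $N$. The total variation distance between $p_b$ and the Gaussian law is $O(e^{-cb^2})$, so the two models can be coupled to agree up to time $2N$ outside an event of negligible probability. If $\|V_i\|\le b$ throughout, the fourth moments of $X$ and $U$ are $O(b^4)$ in both models. By Cauchy--Schwarz, the expected costs then differ negligibly.

\begin{lemma}[Cost of the Benchmark]\label{lem:bench}
If $\pi$ is light-tailed, then for all large $k$ and all intervals $I\subset[0,2N)$ we have $\E_\pi c_I\ge|I|f(\theta)-2b^6$. In particular, $f(\theta)\le J^*+o(1)$ as $k\to\infty$.
\end{lemma}
\begin{proof}
Put $V=U-FY$, and replace $V_i(t)$ by $0$ whenever its norm exceeds $b$. This defines a block policy of horizon $2N$. By the light tails, its trajectory in the $b$-model agrees with that of $\pi$ outside an event of negligible probability. Its stage costs are at most $Cb^2$, and those of $\pi$ are nonnegative. Now apply Lemma~\ref{lem:win}(a). For the last claim take $I=[0,2N)$ and $\pi$ nearly optimal.
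\end{proof}

\begin{lemma}[Convergence of Parameter Estimation]\label{lem:est}
In epoch $k$, the following hold outside an event of negligible probability.
\begin{itemize}
\item[(a)] In step 3, $g:=\min_i\lambda_{\min}(G_i)\ge c\sqrt N$ and $\|\tilde\theta-\theta\|^2\le Cb/g\le\rho^2$.
\item[(b)] If $\theta$ is self-exciting, then $\sum_{N\le t<2N}z_i(t)z_i(t)^\top\succeq cNI$ for all $i$.
\end{itemize}
\end{lemma}
\noindent\emph{Proof Sketch.} Part (a) is a least squares bound. For (b), the planned policy is nearly optimal for the true plant by Lemma~\ref{lem:sens}(a), so Definition~\ref{def} forces it to excite. The full proof is in Appendix~\ref{app:est}.

\begin{theorem}[Convergence and Regret]\label{thm}
Under Assumptions \ref{as:con} and \ref{as:init}, Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[(a)] For every $\theta\in\Theta_F$, almost surely $\max_i\|\hat K_i(t)-K_i^*\|=O(t^{-1/4}\log t)$. Moreover, $\Reg_T(\pi)\le o(T)$ for every light-tailed $\pi$.
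\item[(b)] For every self-exciting $\theta\in\Theta_F$, almost surely the algorithm probes only finitely often and
\[
\max_i\|\hat K_i(t)-K_i^*\|=O(t^{-1/2}\log t).
\]
\item[(c)] For almost every $\theta\in\Theta_F$ and every light-tailed $\pi$, there is $C$ such that for all $T\ge2$,
\[
\Reg_T(\pi)\le\begin{cases}C\log^{39}T&\text{if $\theta$ is self-exciting,}\\ C\sqrt T\log^{38}T&\text{otherwise.}\end{cases}
\]
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Gains.} Negligible probabilities are summable in $k$, and $K^*$ is Lipschitz near $\theta$. So Lemma~\ref{lem:est}(a) and the Borel--Cantelli lemma give the rate in (a). If $\theta$ is self-exciting, apply Lemma~\ref{lem:est}(b) to epoch $k-1$. Outside an event of negligible probability, epoch $k$ then has $g\ge cN$ and does not probe. This gives (b).

\emph{Regret in one epoch.} Let $I=[N,\min(T,2N))$ with $k$ large. We may compute the algorithm's cost in the $b$-model, where $Y(t)\in\Y_1$ throughout. We may also restrict to the event $E=\{\|\tilde\theta-\theta\|\le\rho\}$. On $E$, the vector $\Delta=\theta-\hat\theta$ satisfies $\|\Delta\|\le2\rho\le b^{-4}H^{-1/2}$.

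Waiting costs at most $Cb^2$, and probing at most $Cb^2\sqrt N$. Given the past, a complete block costs at most $Hf(\theta)+\mathcal L(\hat\theta,\Delta)$. Subtracting Lemma~\ref{lem:win}(a) for the remainder of the block shows that its first $t$ steps cost at most $tf(\theta)+\mathcal L(\hat\theta,\Delta)+b^6$. Since $H>1/(8b^8\rho^2)$, at most $Cb^{12}\omega$ blocks meet $I$, where $\omega=\sqrt N$ if the epoch probes and $\omega=1$ otherwise. With Lemma~\ref{lem:bench} and $f\ge0$, we get
\begin{equation}\label{eq:epoch}
\E_{\rm alg}c_I-\E_\pi c_I\le Cb^6+Cb^{12}\,\E^b\big[\mathbf 1_E\,\omega\,\big(\mathcal L(\hat\theta,\Delta)^++b^6\big)\big].
\end{equation}
In both cases $b^{12}\omega H\le N$. So by Lemma~\ref{lem:sens}(a), the right side is $O(b^{18}\sqrt N+N/b)=o(N)$. Summing over epochs completes (a).

\emph{Almost every plant.} For each $k$ there are two possible pairs $(\rho,H)$. Let $\bar\Psi_k(\theta)$ be the sum, over these pairs, of the average of $\Psi(\theta-\Delta,\Delta)$ over the ball $\|\Delta\|\le2\rho$. Lemma~\ref{lem:sens}(b) and Fubini's theorem give $\int_{\Omega_{1/4}}\bar\Psi_k\le Cb^6$. Since $\sum_kk^{-2}<\infty$, the series $\sum_kb^{-7}\bar\Psi_k(\theta)$ converges for almost every $\theta$. For such $\theta$ we have $\bar\Psi_k(\theta)\le Cb^7$. The exceptional set does not depend on $\pi$.

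On $E$, given the data of step 3, $\Delta$ is uniform on a ball of radius $\rho$ inside $\{\|\Delta\|\le2\rho\}$. The conditional mean of $\mathcal L(\hat\theta,\Delta)^+$ is therefore at most $2^{\dim\Theta}\bar\Psi_k(\theta)$. Hence \eqref{eq:epoch} is at most $Cb^{19}\E^b\omega=Ck^{38}\E^b\omega$. Always $\omega\le\sqrt N$. For self-exciting $\theta$, probing has negligible probability, so $\E^b\omega\le2$. Summing over $k\le\log_2T$ proves (c).
\end{proof}

We have not optimized the powers of the logarithm. The power $t^{-1/2}$ in (b) is the parametric rate: under any algorithm with bounded mean-square signals, plants at distance $t^{-1/2}$ generate laws of the first $t$ states with bounded relative entropy.

\section{Examples}\label{sec:ex}
\subsection{Self-Excitation from Delay}
Let $\M_i=\{j\in\N_i^d:d_{ij}=0\}$ be the set of possible physical neighbors whose states agent $i$ receives without delay.

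\begin{proposition}[Generic Self-Excitation]\label{prop}
Suppose that $m\le n$ and $\M_i\ne\N_i^d$ for all $i$.
\begin{itemize}
\item[(a)] (Nested networks.) Suppose that for all $i,j$ we have $d_{il}\le d_{ij}+1$ for $l\in\N_j^d$, and $d_{il}\le d_{ij}+d_{jl}+1$ for all $l$. Then almost every stabilizable plant is self-exciting.
\item[(b)] (Underactuated agents, any delays.) If $\N_i^d=[L]$ and $n(L-|\M_i|)\ge m(DL+1)$ for all $i$, then almost every stabilizable plant is self-exciting.
\item[(c)] (Weak coupling, any delays.) Every stabilizable plant with invertible block-diagonal $A$ has a neighborhood in $\Theta$ in which almost every plant is self-exciting.
\end{itemize}
\end{proposition}
The proof is in Appendix~\ref{app:prop}. In each case Theorem~\ref{thm} gives polylogarithmic regret for almost every such plant in $\Theta_F$, with both $A$ and $B$ unknown.

The inequalities in (a) hold whenever $D=1$. They also hold for the strongly connected partially nested networks of \cite{ll,ye}. There the optimal policy is linear and stabilizing, so for these plants the $\tilde O(\sqrt T)$ regret of \cite{ye} against the true optimum becomes polylogarithmic. Cases (b) and (c) need no nestedness.

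\subsection{Known Input Matrices}
If $B$ is known, remove $u_i$ from $z_i$ and regress $x_i(t+1)-B_iu_i(t)$ on $z_i(t)$. The proof of Theorem~\ref{thm} is unchanged, with $A$ as the parameter. Every plant is now self-exciting, because $\E(\zeta^\top z_i(t))^2\ge\sigma^2$ for $t\ge1$. So on every connected network the regret is polylogarithmic for almost every $A$ that $F$ stabilizes.

\subsection{The Noise-Free Case}
For $\sigma=0$, the setting of \cite{source}, one probing stage already gives $K_i^*$ exactly. This is the argument of the fundamental lemma \cite{willems}, and we include it only to complete the comparison. The excitation assumption of \cite{source} forces $(A,[B\ \ X(0)])$ to be controllable, since otherwise $(v^\top X(t))^2\equiv0$ for some $v\neq0$.

Probe for the first $\ell=(mL+1)(nL+1)$ steps. The inputs have a joint density, so their block Hankel matrix of depth $nL+1$ almost surely has full row rank. Suppose $v^\top X(t)+a^\top U(t)=0$ for all $t<\ell$. The Cayley--Hamilton theorem then gives $a^\top\det(sI-A)+v^\top\operatorname{adj}(sI-A)B\equiv0$. Thus $a=0$ and $v^\top A^jB=0$ for all $j$. It follows that $v^\top A^jX(0)=0$ for all $j$, so $v=0$. Hence least squares returns $\theta$ exactly by time $\ell+D$. From then on each agent can compute $X(t)$ and apply $u_i=K_i^*X(t)$.

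\section{Conclusions and Future Work}
Agents that relay their states can learn the centralized optimal gains at an explicit rate. On almost every self-exciting plant, they pay only a polylogarithmic excess over any light-tailed policy designed with knowledge of the model. Several questions remain open. We have not shown that self-excitation is generic for all non-nested networks. The constants in Theorem~\ref{thm} are not uniform in the plant, and on the exceptional null set we prove only sublinear regret. Finally, the planning problem \eqref{eq:plan} is solved by an oracle, and an efficient substitute would be needed in practice.

\appendix
\section{Proof of Lemma \ref{lem:win}}\label{app:win}
Fix $\theta\in\Omega$ and work in the $b$-model. We use only that the stage cost is a nonnegative quadratic form in $(X,U)$ with bounded coefficients, so the last assertion of the lemma follows as well. Let $\bar c=Cb^4$ bound the stage cost on $\Y_2$. Note that $f_H$ is nondecreasing in $H$, and that the policy $V=0$ gives $f_H\le CH$.

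\emph{Step 1: a lower bound from any history.} For every policy and every $h_s$ with $Y(s)\in\Y_2$,
\begin{equation}\label{eq:low}
\E[c_{[s,s+H)}\mid h_s]\ge f_H-Cb^4 .
\end{equation}
To see this, treat $h_s$ as a constant, and subtract from the later states the free response to $Y(s)$, that is, the response with $V=0$ and $w=0$. The same $V$, written as a function of the shifted states, is a block policy started from $Y(0)=0$. The free response is $O(b^2)$ and decays geometrically, so the two total costs differ by at most $Cb^4$.

\emph{Step 2: starting from an unknown state.} Let $g_H=\inf_\pi\sup_{y\in\Y_2}\E[c_{[0,H)}\mid Y(0)=y]$. We show by induction on $H$ that
\begin{equation}\label{eq:up}
g_H\le f_H+C_1b^5
\end{equation}
for a large constant $C_1$. Put $\ell=q+1$. For $H\le b+\ell+D$, the claim follows from $g_H\le H\bar c$.

For larger $H$, take a block policy $\pi^\circ$ whose cost from $Y(0)=0$ is at most $f_H+1$. Let $W(X(1),\dots,X(\ell))$ be its conditional expected cost on $[\ell,H)$. By \eqref{eq:low} and $f_H\le f_{H-\ell}+\ell\bar c$, we have $W\ge f_H-Cb^4$ almost surely. Also $\E W\le f_H+1$. Markov's inequality gives $\Pr(W>f_H+b^5)\le C/b$.

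From an arbitrary $y\in\Y_2$, the agents act as follows. They apply $V=0$ for $b$ steps. They then run $\pi^\circ$ on the observations $X(b+1),X(b+2),\dots$, with zeros in place of its initial window. At time $b+\ell+D$ they all know whether the event
\[
\mathcal G=\{W(X(b+1),\dots,X(b+\ell))\le f_H+b^5\}
\]
has occurred. If so, they continue $\pi^\circ$. If not, they switch to a policy that attains $g_{H-b-\ell-D}$ up to an error of $1$.

From time $b+\ell$ on, the true window $Y$ equals the one presented to $\pi^\circ$. So on $\mathcal G$ the conditional expected cost from that time is at most $W$.

We next bound $\Pr(\mathcal G)$ from below. By contraction $\E\|Y(b)\|\le C$, so $\|Y(b)\|\le2C$ with probability at least $1/2$. Given such a window, each of the next $\ell$ transition densities is a shift, by a bounded vector, of the corresponding density for $\pi^\circ$ started from $0$. Such shifts of $p_b$ share a mass of at least some $c_1>0$, uniformly in large $b$. The two laws of $\ell$ steps therefore share a mass of at least $c_1^\ell$. Hence $\Pr(\mathcal G)\ge(c_1^\ell-C/b)/2\ge c_2>0$.

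By the induction hypothesis, the total cost is at most $f_H+Cb^5+(1-c_2)C_1b^5$, where $C$ does not depend on $C_1$. Taking $C_1\ge C/c_2$ proves \eqref{eq:up}.

\emph{Step 3: the average cost.} By \eqref{eq:low} and \eqref{eq:up},
\[
f_H+f_{H'}-Cb^4\le f_{H+H'}\le f_H+g_{H'}\le f_H+f_{H'}+C_1b^5 .
\]
By Fekete's lemma, $f$ exists and $|f_H-Hf|\le Cb^5$. The convergence is uniform on $\Omega$, so $f$ is continuous. Together with \eqref{eq:low}, this proves (a).

\emph{Step 4: an upper bound from every history.} Choose $\kappa=Cb^5$ with $g_H<Hf+\kappa$ for all $H$. Write $W_s=\E[c_{[s,H)}\mid h_s]$. We construct by induction on $H$ a policy $\pi^H$ such that, whenever the current window lies in $\Y_2$,
\[
W_0\le Hf+\kappa,\qquad W_s\le a_s:=(H-s)f+\kappa+(D+1)\bar c .
\]
Take a policy that satisfies the first inequality. Let $\tau$ be the first $s$ at which its $W_s$ exceeds $a_s$. At time $\tau+D+1$, if this is less than $H$, switch to $\pi^{H-\tau-D-1}$. This is a block policy, because all agents know $h_\tau$ by then.

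Let $W'_s$ be the new cost-to-go. For $s>\tau+D$ the required bound holds by induction. For $\tau\le s\le\tau+D$,
\[
W_s'\le(D+1)\bar c+(H-\tau-D-1)^+f+\kappa\le a_s .
\]
In particular $W'_\tau\le W_\tau$. Conditioning on $h_\tau$ then gives $W_s'\le W_s\le a_s$ for $s<\tau$. Since $\tau>0$ when $Y(0)\in\Y_2$, the first inequality is preserved too.

The minimum in \eqref{eq:plan} is thus at most $Cb^5$. So the planned policy has $W_s\le(H-s)f+Cb^5$ whenever $\|Y(s)\|\le b^2$. Subtracting \eqref{eq:low} for the interval $[t,H)$ proves (b). \qed

\section{Proof of Lemma \ref{lem:sens}}\label{app:sens}
Let $\theta_0\in\Omega_{3/4}$. Write $\Delta=\|\Delta\|v$ with $v$ a unit vector, and put $\theta_u=\theta_0+uv=(A_u,B_u)$. Primes denote derivatives in $u$.

\emph{Step 1: smoothness of the path law.} Fix any block policy and any $h_s$ with $Y(s)\in\Y_1$. The next $\ell$ states have the density
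\[
\mu_u=\prod_{t=s}^{s+\ell-1}p_b\big(X(t+1)-A_uX(t)-B_uU(t)\big).
\]
Here $U(t)$ is a function of the path and does not depend on $u$. So $\mu_u$ is smooth in $u$, however irregular the policy is. Its derivatives integrate to zero and vanish on paths that leave $\Y_1$. We claim that
\begin{equation}\label{eq:tv}
\|\mu_u'\|_{L^1}\le Cb\sqrt\ell,\qquad\|\mu_u''\|_{L^1}\le Cb^2\ell .
\end{equation}
The integrals $\int_{p_b>0}\|\nabla p_b\|^2/p_b$ and $\int\|\nabla^2p_b\|$ are bounded uniformly in $b$, and $X,U=O(b)$. The logarithmic derivatives $\eta_t$ of the factors are therefore martingale differences with conditional variance at most $Cb^2$. Since $\nabla p_b=0$ wherever $p_b=0$, we have $\mu_u'=\mu_u\sum\eta_t$. The terms of $\mu_u''$ in which two different factors are differentiated add up to $\mu_u\big((\sum\eta_t)^2-\sum\eta_t^2\big)$. Each of the other $\ell$ terms has $L^1$ norm at most $Cb^2$. This proves \eqref{eq:tv}.

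\emph{Step 2: part (a).} By \eqref{eq:tv}, moving from $\theta_0$ to $\theta_0+\Delta$ changes the expected cost of any block policy by at most $Cb^2H\cdot b\sqrt H\|\Delta\|\le CH/b$. Applied to $\pi(\theta_0+\Delta,b,H)$, this and Lemma~\ref{lem:win} give $Hf(\theta_0)\le Hf(\theta_0+\Delta)+2b^6+CH/b$. Applied to $\pi(\theta_0,b,H)$, they then give (a).

\emph{Step 3: comparing histories.} From now on the policy is $\pi(\theta_0,b,H)$. For $0\le j\le j_*$ put
\[
r_j=b^{-4}2^{-j/2},\qquad
\delta_j=\frac{f(\theta_0+r_jv)+f(\theta_0-r_jv)-2f(\theta_0)}{r_j^2},\qquad
\nu=\sum_{j=0}^{j_*}\delta_j^- .
\]
For a window $I=[s,s+2^j)\subset[0,H)$ and a history $h=h_s$ with $Y(s)\in\Y_1$, let $\psi_{I,h}(u)=\E^b_{\theta_u}[c_I\mid h]$. Let $\beta_j$ be the supremum of $2^{-j}|\psi_{I,h}''(u)|$ over all such $I$ and $h$ and all $|u|\le r_j$. Then $\beta_0=0$, because $c_s$ is a function of $h_s$.

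Take two histories $h,\bar h$ for the same window. We use Lemma~\ref{lem:win}(a) at $\theta_{\pm r_j}$, Lemma~\ref{lem:win}(b) at $\theta_0$, Taylor's formula, and $2^jr_j^2=b^{-8}$:
\begin{align*}
2^jf(\theta_{r_j})-b^6&\le\psi_{I,h}(r_j)\le2^jf(\theta_0)+b^6+r_j\psi'_{I,h}(0)+\tfrac12b^{-8}\beta_j,\\
2^jf(\theta_{-r_j})-b^6&\le\psi_{I,\bar h}(-r_j)\le2^jf(\theta_0)+b^6-r_j\psi'_{I,\bar h}(0)+\tfrac12b^{-8}\beta_j .
\end{align*}
Adding these gives
\begin{equation}\label{eq:key}
b^{-8}\delta_j+r_j\big(\psi'_{I,\bar h}(0)-\psi'_{I,h}(0)\big)\le4b^6+b^{-8}\beta_j .
\end{equation}
For $|u|\le r_j$ we have $r_j|\psi'_{I,h}(u)-\psi'_{I,h}(0)|\le b^{-8}\beta_j$. Also $\osc_h\psi_{I,h}(0)\le2b^6$ by Lemma~\ref{lem:win}. So \eqref{eq:key} implies, for $|u|\le r_j$,
\begin{equation}\label{eq:osc}
r_j\osc_h\psi'_{I,h}(u)\le\alpha_j,\qquad\osc_h\psi_{I,h}(u)\le\alpha_j,\qquad
\alpha_j:=6b^6+b^{-8}(3\beta_j+\nu).
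\end{equation}

\emph{Step 4: the dyadic recursion.} Split a window $I$ of length $2^{j+1}$ into halves $I_1,I_2$. Let $\mu_u$ be the density of the states that extend $h$ to the history $\bar h$ at the start of $I_2$. Then $\psi_{I,h}=\psi_{I_1,h}+\int\psi_{I_2,\bar h}\,\mu_u$, and so
\[
\psi''_{I,h}=\psi''_{I_1,h}+\int\psi''_{I_2,\bar h}\,\mu_u+2\int\psi'_{I_2,\bar h}\,\mu_u'+\int\psi_{I_2,\bar h}\,\mu_u'' .
\]
For $|u|\le r_{j+1}$, the first two terms total at most $2^{j+1}\beta_j$ in absolute value. Since $\mu_u'$ and $\mu_u''$ integrate to zero, \eqref{eq:tv} and \eqref{eq:osc} bound the last two by $C\alpha_j(b2^{j/2}/r_j+b^22^j)\le Cb^52^j\alpha_j$. Hence
\[
\beta_{j+1}\le(1+Cb^{-3})\beta_j+C(b^{11}+b^{-3}\nu).
\]
As $j_*<b$, it follows that
\begin{equation}\label{eq:beta}
\beta_j\le C(b^{12}+b^{-2}\nu)\qquad(j\le j_*).
\end{equation}
Now take $\bar h=h$ in \eqref{eq:key}. This gives
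\begin{equation}\label{eq:pos}
\delta_j^+\le4b^{14}+\beta_j\le C(b^{14}+b^{-2}\nu).
\end{equation}

\emph{Step 5: averaging over plants.} Fix a smooth $\chi\ge0$ that is supported in $\Omega_{3/4}$ and equals $1$ on $\Omega_{1/2}$. A change of variables moves a second difference from $f$ onto $\chi$. Since $0\le f\le C$, for $|r|\le b^{-4}$ we get
\begin{equation}\label{eq:parts}
\Big|\int\chi(\theta_0)\big[f(\theta_0+rv)+f(\theta_0-rv)-2f(\theta_0)\big]\,d\theta_0\Big|\le Cr^2 .
\end{equation}
Thus $\int\chi\delta_j^-\le\int\chi\delta_j^++C$. Summing \eqref{eq:pos} over at most $b$ scales gives
\[
\int\chi\nu\le Cb^{15}+Cb^{-1}\int\chi\nu .
\]
The integral is finite because $f$ is bounded. For large $b$ we conclude that $\int\chi\nu\le Cb^{15}$.

\emph{Step 6: part (b).} Let $\psi=\psi_{[0,H),y}$ with $y\in\Y_1$, and let $u=\|\Delta\|\le r_{j_*}$. Taylor's formula gives $\psi(u)\le2\psi(0)-\psi(-u)+b^{-8}\beta_{j_*}$. By Lemma~\ref{lem:win} and \eqref{eq:beta},
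\[
\mathcal L(\theta_0,\Delta)+b^6\le\Psi(\theta_0,\Delta):=4b^6+C(b^4+b^{-10}\nu)+H\big[2f(\theta_0)-f(\theta_0+\Delta)-f(\theta_0-\Delta)\big].
\]
The left side is nonnegative by Lemma~\ref{lem:win}(a), so $\Psi\ge0$. The function $\Psi$ is Borel because $f$ is continuous. Finally, Step 5 gives $\int\chi\Psi\le C(b^6+b^5+H\|\Delta\|^2)\le Cb^6$. \qed

\section{Proof of Lemma \ref{lem:est}}\label{app:est}
By the coupling, an event determined by time $2N$ has negligible probability in one model if it does in the other. In the $b$-model, $\|z_i(t)\|\le Cb$ for all $t<2N$.

(a) Without probing, $g\ge N/b\ge\sqrt N$. At a probing step, condition on everything that precedes $w(t-1)$ and $V(t)$. These two independent vectors give $z_i(t)$ a conditional covariance of at least $cI$. Azuma's inequality, applied to each entry of the Gram matrix, gives $g\ge c\sqrt N$ except with probability $Ce^{-c\sqrt N/b^4}$.

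We now use \cite[Theorem 1]{ayps}. Let $z_t$ be $\mathcal F_t$-measurable, and let the scalar $\varepsilon_t$ be $\mathcal F_{t+1}$-measurable and $\sigma$-sub-Gaussian given $\mathcal F_t$. Put $G_t=\sum_{s<t}z_sz_s^\top$. Then with probability at least $1-\delta$, for all $t$,
\[
\Big\|(I+G_t)^{-1/2}\sum_{s<t}z_s\varepsilon_s\Big\|^2\le2\sigma^2\log\frac{\det(I+G_t)^{1/2}}{\delta}.
\]
Apply this in the Gaussian model to each noise coordinate, with $\delta=e^{-b}$. When $I\preceq G_i\preceq CNb^2I$ for all $i$, it gives $\|\tilde\theta-\theta\|^2\le Cb/g$. In both cases of step 2 this is at most $\rho^2$.

(b) Let $f^{i,\zeta}$ be the average cost of Lemma~\ref{lem:win} for the stage cost $c_t+(\zeta^\top z_i(t))^2$. Take the corresponding planned policy of horizon $N$ for the true $\theta$, and repeat it forever on the Gaussian plant. Then $Y(t)$ is the sum of a vector of size $O(b)$ and a Gaussian vector with bounded covariance, so this policy is light-tailed. Each of its blocks starts with $\|Y\|\le b^2$ and agrees with the $b$-model, outside an event of negligible probability. Lemma~\ref{lem:win}(b) and Definition~\ref{def} therefore give $f^{i,\zeta}(\theta)\ge J^*+\gamma-o(1)$, uniformly in $i$ and $\zeta$.

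Now consider a complete block of the algorithm in the $b$-model, on the event in (a). We have $H\ge\sqrt N/(8b^{12})$, so $b^6=o(H)$. By Lemmas \ref{lem:sens}(a) and \ref{lem:bench}, the conditional expected cost of the block is at most $H(J^*+o(1))$. By Lemma~\ref{lem:win}(a), its conditional expected cost with the penalty $(\zeta^\top z_i)^2$ included is at least $H(J^*+\gamma-o(1))$. Subtracting shows that the conditional mean of the block's Gram matrix is at least $(\gamma H/2)I$.

This Gram matrix has entries of size $O(b^2H)$, and the epoch contains at least $N/(2H)\ge b^{12}$ complete blocks. Azuma's inequality over the blocks gives (b), except with probability $Ce^{-cb^8}$. \qed

\section{Proof of Proposition \ref{prop}}\label{app:prop}
Let $\theta$ be stabilizable. Then $J^*<\infty$, since the agents can apply $K^*$ to the prediction of $X(t)$ from the states up to time $t-D$. Put $e(t)=U(t)-K^*X(t)$. For a light-tailed policy, completing the square gives
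\begin{equation}\label{eq:square}
\E c_{[0,T)}=T\sigma^2\tr S+\sum_{t<T}\E\|e(t)\|_\Lambda^2+O(1).
\end{equation}
Put $\epsilon^*=J^*/\sigma^2-\tr S$. Let $\Gamma_i=\col(E_i,K_i^*)$, where $E_i$ selects the state blocks in $\M_i$. The matrix $\Gamma_i$ has $p_i=n|\M_i|+m$ rows.

\emph{Step 1: removing the common part of $e$.} Given a light-tailed policy, let $\bar e(t)=\E[e(t)\mid X(s),\,s\le t-D]$. Define
\[
\delta(0)=0,\qquad\delta(t+1)=A_K\delta(t)-B\bar e(t),\qquad X'=X+\delta,\qquad U'=U+K^*\delta-\bar e .
\]
Then $(X',U')$ obeys the plant equation with the same noise. By induction, the states $X'$ up to time $t-D$ determine the states $X$ up to that time, and hence $\bar e(s)$ and $\delta(s)$ for $s\le t$. So each agent can recover its original observations, and $U'$ is a policy. It is light-tailed, by conditional Jensen and the stability of $A_K$. Since $U'-K^*X'=e-\bar e$, identity \eqref{eq:square} shows that it saves $\sum_{t<T}\E\|\bar e(t)\|_\Lambda^2+O(1)$.

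\emph{Step 2: an algebraic obstruction.} Suppose that $\theta$ is not self-exciting. For $\varepsilon>0$, take $\pi,i,\zeta$ whose penalized cost in Definition~\ref{def} is below $J^*+\varepsilon$. The modified policy of Step 1 has average cost at least $J^*$. So for arbitrarily large $T$,
\[
\frac1T\sum_{t<T}\E\big[\|\bar e(t)\|_\Lambda^2+(\zeta^\top z_i(t))^2\big]\le4\varepsilon,\qquad
\frac1T\sum_{t<T}\E\|e(t)\|_\Lambda^2\le\sigma^2\epsilon^*+3\varepsilon .
\]
For $k\ge0$ define $\Phi_x(k)=(\sigma^2T)^{-1}\sum_{k<t<T}\E[X(t)w(t-1-k)^\top]$. Define $\Phi_u(k)$ in the same way from $U$, and put $\Phi_e=\Phi_u-K^*\Phi_x$. These matrices are bounded because $P,R\succ0$. Let $\varepsilon\to0$ and $T\to\infty$ along a subsequence on which $i$ is fixed and $\zeta$ and all the $\Phi(k)$ converge. The limits have the following properties.
\begin{enumerate}
\item[(i)] $\Phi_x(0)=I$ and $\Phi_x(k+1)=A\Phi_x(k)+B\Phi_u(k)$.
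\item[(ii)] $\Phi_e(k)=0$ for $k\ge D$, because $w(t-1-k)$ is then a function of the states up to time $t-D$.
\item[(iii)] $\sum_k\|\Lambda^{1/2}\Phi_e(k)\|^2\le\epsilon^*$, by the inequalities of Bessel and Jensen.
\item[(iv)] $\Phi_u(0)_{ij}=0$ if $d_{ij}>0$, because $u_i(t)$ is then independent of $w_j(t-1)$.
\item[(v)] Writing $\zeta^\top z_i=v^\top X+a^\top u_i$, we have $v^\top\Phi_x(k)+a^\top\Phi_u(k)_i=0$ for all $k$.
\end{enumerate}
By (iv) and (v) with $k=0$, the vector $v$ is supported on $\M_i$. So we may regard $\zeta$ as a unit vector in $\mathbb R^{p_i}$. Then (i), (ii) and (v) give
\begin{equation}\label{eq:obs}
\zeta^\top\Gamma_iA_K^k\Phi_x(D)=0\qquad\text{for all }k\ge0 .
\end{equation}
This is impossible if $\Gamma_i$ has full row rank and $\Phi_x(D)$ is invertible.

\emph{Step 3: $\Gamma_i$ has full row rank almost everywhere.} The stabilizable plants form an open subset of $\Theta$. This set is connected, because scaling $A$ to $0$ preserves stabilizability. So an analytic function on it that is nonzero at one plant is nonzero almost everywhere.

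Take any $M$ with the pattern of $A$, and set
\[
B_j=-P_j^{-1}\col(I_m,0)R_j,\qquad A=s(I+BR^{-1}B^\top P)M .
\]
Recall that $A_K=(I+BR^{-1}B^\top S)^{-1}A$ and $K^*=-R^{-1}B^\top SA_K$. As $s\to0$ we have $S\to P$, and hence
\begin{equation}\label{eq:lim}
A_K/s\to M,\qquad K_i^*/s\to M^{(i)},
\end{equation}
where $M^{(i)}$ consists of the first $m$ rows of the $i$-th block row of $M$. Choosing $M_{ij}=I$ for some $j\in\N_i^d\setminus\M_i$ gives a plant at which $\Gamma_i$ has full row rank.

\emph{Step 4: case (c).} At a plant with invertible block-diagonal $A$, the matrix $A_K$ is invertible. The gain $K^*$ is block diagonal, so it defines a policy. Using this policy on nearby plants shows that $\epsilon^*$ tends to $0$ at the given plant. By (i) and (iii), $\Phi_x(D)=A_K^D+O(\sqrt{\epsilon^*})$ is invertible throughout a neighborhood. With Step 3, this excludes \eqref{eq:obs} almost everywhere in that neighborhood.

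\emph{Step 5: case (a).} Let $x_j(s)\in\mathcal I_l(t)$. By the two inequalities, $x_j(s)-w_j(s-1)$ is a function of earlier elements of $\mathcal I_l(t)$. So under any policy, $\mathcal I_l(t)$ carries the same information as $\{w_j(r):r<t-d_{lj}\}$, where we put $w(-1)=X(0)$. Consequently
\begin{equation}\label{eq:pat}
\Phi_u(k)_{lj}=0\qquad\text{for all $l,j$ and }k<d_{lj}.
\end{equation}
Conversely, every $\Phi$ that satisfies (i), (ii) and \eqref{eq:pat} defines a light-tailed policy $U(t)=\sum_{k\le t}\Phi_u(k)w(t-1-k)$. By \eqref{eq:square}, every such $\Phi$ has $\sum_{k<D}\|\Lambda^{1/2}\Phi_e(k)\|^2\ge\epsilon^*$. By (iii), the limit in Step 2 minimizes this sum.

The map $(\Phi_u(k))_{k<D}\mapsto(\Phi_e(k))_{k<D}$ is an affine bijection, so the sum is a strictly convex quadratic. Its minimizer on the subspace \eqref{eq:pat} is unique and analytic in $\theta$. At a plant with invertible block-diagonal $A$, the minimizer has $\Phi_e=0$, so $\Phi_x(D)=A_K^D$ is invertible. Thus $\Phi_x(D)$ is invertible almost everywhere, and Step 3 excludes \eqref{eq:obs}.

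\emph{Step 6: case (b).} We may assume that $A$ is invertible. Put $r=DmL$. By (i), $\Phi_x(D)-A^D$ has rank at most $r$, so the left kernel of $\Phi_x(D)$ has dimension at most $r$. By \eqref{eq:obs}, there is a nonzero polynomial $\phi$ of degree at most $r$ with $\zeta^\top\Gamma_i\phi(A_K)=0$.

Let $\mathcal Z$ be the set of complex pairs $(M,\Gamma)$ such that $\zeta^\top\Gamma\phi(M)=0$ for some nonzero $\zeta$ and some nonzero $\phi$ of degree at most $r$. It is a closed algebraic set, because $\zeta$ and $\phi$ range over projective spaces. It is also invariant under rescaling $M$ and the rows of $\Gamma$. By analyticity and \eqref{eq:lim}, it suffices to find a real $M$ with $(M,\col(E_i,M^{(i)}))\notin\mathcal Z$.

Take $M=Q\diag(\lambda)Q^{-1}$ with distinct real $\lambda_1,\dots,\lambda_{nL}$. The rows of $\col(E_i,M^{(i)})Q$ are the $n|\M_i|$ rows of $E_iQ$, followed by $m$ of those rows multiplied by $\diag(\lambda)$. Each $p_i\times p_i$ minor of this matrix is a nonzero polynomial in $Q$. Indeed, on the chosen columns, let the rows of $E_iQ$ be distinct unit vectors, and add one of the $m$ unused unit vectors to each of the $m$ repeated rows. The minor is then, up to sign, a product of differences of distinct $\lambda$'s. So we can fix an invertible $Q$ for which all these minors are nonzero.

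Suppose that $\zeta^\top\col(E_i,M^{(i)})\phi(M)=0$. Then $\zeta^\top\col(E_i,M^{(i)})Q$ vanishes in every column $l$ with $\phi(\lambda_l)\ne0$. There are at least $nL-r\ge p_i$ such columns, so $\zeta=0$. This proves (b). \qed

\end{document}
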